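# Sharp Error Estimates for the Arnoldi Approximation of the Square Root of a Positive-Definite Matrix

Claude

*Autonomous unpublished manuscript*

## Summary

The Arnoldi process approximates $M^{1/2}\mathbf b$ from $k$ products with $M$, and its error can be estimated through the error $\boldsymbol\xi_0^k$ of the Full Orthogonalization Method for $M\mathbf x=\mathbf b$. For matrices with positive-definite Hermitian part, Adler, Hu, Pan, and Xue obtained a bound of order $\sigma_{\max}(M)^{3/2}k^{-3/4}\|\boldsymbol\xi_0^k\|$ for $k\ge2$ in exact arithmetic. In this paper, under the same hypotheses, we replace $k^{-3/4}$ by $\ell^{3/4}k^{-3/2}$, where $\ell\le k$ is logarithmic in $k\|\mathbf b\|/(\sigma_{\max}(M)\|\boldsymbol\xi_0^k\|)$. Together with a bound of order $\sigma_{\max}(M)^{1/2}k^{-1/2}\|\mathbf b\|$, this determines the worst-case error up to absolute constants, for every $k\ge2$ and every prescribed bound on $\|\boldsymbol\xi_0^k\|$. Furthermore, the largest singular value may be replaced by the $\lceil k/6\rceil$-th largest, at the cost of an absolute constant. Finally, we determine the worst-case error when the field of values lies in a sector of half-angle $\alpha<\pi/2$, up to a factor depending only on $\alpha$. For Hermitian positive-definite matrices, the known factor $k^{-3/2}$ becomes $k^{-3}$ times a logarithmic factor.

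## 1. Introduction

Call a matrix $M\in\mathbb C^{n\times n}$, Hermitian or not, *positive definite* if $\operatorname{Re}(\mathbf v^*M\mathbf v)>0$ for all $\mathbf v\ne\mathbf 0$. Such a matrix has a principal square root $M^{1/2}$ [1]. Square roots occur in Gaussian sampling and in fractional differential equations, where usually only their action on a vector is needed. For large matrices, this action is commonly approximated by the Arnoldi process; see the survey [2].

The classical error analysis, going back to Saad [3] among others, rests on polynomial approximation. Beckermann and Reichel [4] make it quantitative on convex sets containing the field of values. Frommer, Güttel, and Schweitzer [5] write the error as an integral over shifted linear systems. For Hermitian matrices, Chen et al. [6] bound such integrals by the error of a single linear system, and Amsel et al. [7] obtain a prefactor of order $k^{-3/2}$ for the square root. Schweitzer [8] and Chen and Persson [9] compare the Lanczos error with the best Krylov approximation. Their results require Hermitian positive-definite matrices, and the factors depend on the condition number.

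The closest work is that of Adler, Hu, Pan, and Xue [10]. Let $E_k$ be the norm of the error of the $k$-th Arnoldi approximation to $M^{1/2}\mathbf b$. Let $\boldsymbol\xi_0^k$ be the error of the Full Orthogonalization Method (FOM) for $M\mathbf x=\mathbf b$ with zero initial guess. For positive-definite $M$ and $k\ge2$, their main a priori estimate [10, Theorem 3] is
$$
E_k\le \frac{\Gamma(3/4)}{2^{1/4}\pi}\,\frac{2k}{2k-3}\,\sigma_{\max}^{3/2}\,k^{-3/4}\,\|\boldsymbol\xi_0^k\|, \tag{1}
$$
where $\sigma_{\max}=\|M\|$. For Hermitian $M$, they obtain the rate $k^{-3/2}$ with an average of the leading eigenvalues in place of $\sigma_{\max}$ [10, Theorem 4]. They leave open whether the dependence of (1) on $\sigma_{\max}$ can be sharpened.

In this work, we prove under the hypotheses of (1) that
$$
E_k\le 3\,\sigma_{\max}^{3/2}\,\ell^{3/4}\,k^{-3/2}\,\|\boldsymbol\xi_0^k\|,\qquad 
\ell=\min\Big\{k,\ \log\Big(e+\frac{k\|\mathbf b\|}{\sigma_{\max}\|\boldsymbol\xi_0^k\|}\Big)\Big\}. \tag{2}
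$$
The gain over (1) is of order $(k/\ell)^{3/4}$, so the exponent of $k$ doubles up to a logarithm. Matching examples show that (2), capped by a multiple of $\sigma_{\max}^{1/2}k^{-1/2}\|\mathbf b\|$, is optimal up to an absolute constant, including the logarithm. We also show that $\sigma_{\max}$ can be replaced by the $\lceil k/6\rceil$-th largest singular value if the constant is enlarged. For positive-definite matrices with field of values in a fixed sector of half-angle less than $\pi/2$, we obtain faster rates, again with matching lower bounds.

The proof of (2) has two steps. First, the FOM error for $M+xI$ is shown to be small once $x$ is of order $\sigma_{\max}\ell/k$. Second, an interpolation inequality in the shift, valid without normality, converts this into Gaussian decay on the shorter scale $\sigma_{\max}\sqrt\ell/k$.

Section 2 fixes the notation. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 concludes.

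## 2. The matrix square root and Arnoldi iterations

Throughout, $M$ is positive definite, $\mathbf b\ne\mathbf 0$, $k\ge2$, and arithmetic is exact. Norms are Euclidean or spectral unless marked otherwise. We write $\sigma_{\max}=\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $M$ and $\mathcal F(M)$ for its field of values. The letters $C$ and $c$ denote positive absolute constants.

The square root has the representation
$$
M^{1/2}=\frac1\pi\int_0^\infty x^{-1/2}\big(I-x(M+xI)^{-1}\big)\,\mathrm dx. \tag{3}
$$
Inverses and compressions of positive-definite matrices are positive definite. If $\operatorname{Re}(\mathbf v^*A\mathbf v)\ge0$ for all $\mathbf v$ and $\omega>0$, then expanding $\|(A\pm\omega I)\mathbf v\|^2$ gives
$$
\|(A+\omega I)\mathbf v\|^2\ge\|A\mathbf v\|^2+\omega^2\|\mathbf v\|^2,\qquad \|2\omega(A+\omega I)^{-1}-I\|\le1. \tag{4}
$$

Starting from $\mathbf q_1=\mathbf b/\|\mathbf b\|$, the Arnoldi process [11] builds an orthonormal basis $Q_k=[\mathbf q_1,\dots,\mathbf q_k]$ of $\mathcal K_k=\operatorname{span}\{\mathbf b,\dots,M^{k-1}\mathbf b\}$ with
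$$
MQ_k=Q_kH_k+h_k\mathbf q_{k+1}\mathbf e_k^T .
$$
Here $H_k=Q_k^*MQ_k$ is upper Hessenberg, and $h_j$ abbreviates the subdiagonal entry $h_{j+1,j}$. The eigenvalues $\theta_1,\dots,\theta_k$ of $H_k$ lie in $\mathcal F(M)$. We set
$$
\operatorname{Arn}_k(f;M,\mathbf b)=\|\mathbf b\|Q_kf(H_k)\mathbf e_1,\qquad E_k=\|M^{1/2}\mathbf b-\operatorname{Arn}_k(x^{1/2};M,\mathbf b)\|.
$$
After a breakdown all errors vanish, so we assume $h_1,\dots,h_k>0$.

The basis vectors are $\mathbf q_{j+1}=p_j(M)\mathbf q_1$, where $p_0=1$ and $p_j(z)=\det(zI-H_j)/(h_1\cdots h_j)$. In terms of these polynomials, the Arnoldi recurrence reads
$$
\big(p_0(z),\dots,p_{j-1}(z)\big)(H_j-zI)=-h_j\,p_j(z)\,\mathbf e_j^T . \tag{5}
$$

## 3. Error bound

We first study the FOM error as a function of the shift, and then integrate it to estimate $E_k$.

### 3.1. Integral representation of the error

For $x\ge0$, define
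$$
\boldsymbol\xi(x)=(M+xI)^{-1}\mathbf b-\|\mathbf b\|Q_k(H_k+xI)^{-1}\mathbf e_1,\qquad N(x)=\|\boldsymbol\xi(x)\|,
$$
so that $\boldsymbol\xi(0)=\boldsymbol\xi_0^k$. The following identities are known; see [5, 6, 10].

**Lemma 1.** *Let $\phi(x)=\det H_k/\det(H_k+xI)=\prod_{j}(1+x/\theta_j)^{-1}$. Then*
$$
M^{1/2}\mathbf b-\operatorname{Arn}_k(x^{1/2};M,\mathbf b)=-\frac1\pi\int_0^\infty x^{1/2}\boldsymbol\xi(x)\,\mathrm dx, \tag{6}
$$
$$
(M+xI)\boldsymbol\xi(x)=\frac{\|\mathbf b\|}{p_k(-x)}\,\mathbf q_{k+1},\qquad \boldsymbol\xi(x)=\phi(x)(I+xM^{-1})^{-1}\boldsymbol\xi_0^k. \tag{7}
$$

*Proof.* Applying (3) to $M$ and to $H_k$ gives (6). The residual $(M+xI)\boldsymbol\xi(x)$ is orthogonal to $\mathcal K_k$, and it equals $P(M)\mathbf b$ with $\deg P\le k$ and $P(-x)=1$. Hence $P=p_k/p_k(-x)$. Comparing the shifts $x$ and $0$ gives the last identity. ∎

In particular, $\boldsymbol\xi_0^k\neq\mathbf 0$, and by (4),
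$$
N(x)=|\phi(x)|\,R(x)^{-1/2}N(0),\qquad R(x):=\frac{\|\boldsymbol\xi_0^k\|^2}{\|(I+xM^{-1})^{-1}\boldsymbol\xi_0^k\|^2}\ge1 . \tag{8}
$$

**Lemma 2.** *For $x\ge0$, we have $|\phi(x)|\le\prod_{j=1}^k(1+x^2/\sigma_j^2)^{-1/2}$.*

*Proof.* By (4), $(H_k+xI)^*(H_k+xI)\succeq H_k^*H_k+x^2I$. Take determinants and use $\sigma_j(H_k)\le\sigma_j$. ∎

The next lemma is the central step. It transfers decay at one shift to all smaller shifts.

**Lemma 3.** *For $x>0$ and $0\le t\le1$,*
$$
R(tx)\ge1+t^2\big(R(x)-1\big)\qquad\text{and}\qquad N(tx)\le N(0)^{1-t^2}N(x)^{t^2}. \tag{9}
$$

*Proof.* Write $\boldsymbol\xi=\boldsymbol\xi_0^k$, $A=I+xM^{-1}$, $\mathbf y=A^{-1}\boldsymbol\xi$, and $\mathbf w=A^{-1}\mathbf y$. Differentiation in $x$ gives $x\mathbf y'=\mathbf w-\mathbf y$. Fix $x$ and rescale $\boldsymbol\xi$ so that $\|\mathbf y\|=1$ at this point. Then $\|\boldsymbol\xi\|^2=R$ and
$$
xR'=2R\,\big(1-\operatorname{Re}(\mathbf y^*\mathbf w)\big).
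$$
We claim that $\operatorname{Re}(\mathbf y^*\mathbf w)\ge1/R$. By (4), $V=2A^{-1}-I$ is a contraction. Put $\mathbf z=\mathbf y-(2/R)\boldsymbol\xi$ and $\beta=\operatorname{Re}(\mathbf y^*\boldsymbol\xi)$. Then
$$
\|\mathbf z\|^2=1-\frac{4\beta}R+\frac4R,\qquad V\mathbf z=2\mathbf w-\mathbf y-\frac2R(2\mathbf y-\boldsymbol\xi).
$$
Since $\operatorname{Re}(\mathbf y^*V\mathbf z)\ge-\|\mathbf z\|\ge-\tfrac12(1+\|\mathbf z\|^2)$, we obtain
$$
2\operatorname{Re}(\mathbf y^*\mathbf w)-1-\frac4R+\frac{2\beta}R\ \ge\ -1+\frac{2\beta}R-\frac2R,
$$
which is the claim. It follows that $xR'\le2(R-1)$, so $(R(x)-1)/x^2$ is nonincreasing. This proves the first inequality.

Because $\operatorname{Re}(1/\theta_j)>0$, the same inequality holds for each function
$$
|1+x/\theta_j|^2=1+2x\operatorname{Re}(1/\theta_j)+x^2/|\theta_j|^2 .
$$
By (8), $N(0)^2/N(x)^2$ is the product of these $k$ functions and $R$. Bernoulli's inequality shows that each factor $F$ satisfies $F(tx)\ge1+t^2(F(x)-1)\ge F(x)^{t^2}$. Multiplying over the factors proves the second inequality. ∎

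To bound $N(x)$ independently of $N(0)$, we use the GMRES residual norm of the shifted system,
$$
\rho(x)=\min\{\|P(M)\mathbf b\|:\ \deg P\le k,\ P(-x)=1\}.
$$
The following is a variant of the standard argument based on polynomial exactness [3].

**Lemma 4.** *Let $\mu\ge0$ satisfy $\operatorname{Re}(\mathbf v^*M\mathbf v)\ge\mu\|\mathbf v\|^2$ for all $\mathbf v$. If $x\ge0$ and $x+\mu>0$, then $N(x)\le\rho(x)/(x+\mu)$.*

*Proof.* Let $\omega=x+\mu$ and $G=(M+xI)^{-1}-Q_k(H_k+xI)^{-1}Q_k^*$. The matrix $G$ annihilates $(M+xI)\mathcal K_k$. Hence $\boldsymbol\xi(x)=G\mathbf b=GP(M)\mathbf b$ for every $P$ admissible in the definition of $\rho(x)$. By (4), applied to $M-\mu I$ and $H_k-\mu I$, both
$$
2\omega(M+xI)^{-1}-I\qquad\text{and}\qquad 2\omega Q_k(H_k+xI)^{-1}Q_k^*-I
$$
are contractions. Their difference is $2\omega G$, so $\|G\|\le1/\omega$. ∎

The next proof adapts to Hessenberg matrices the Christoffel–Darboux argument behind Carleman's criterion for Jacobi matrices [12].

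**Lemma 5.** *For $x\ge0$, we have $\rho(x)\le2^{1/4}\|\mathbf b\|\prod_{j=1}^k(1+x/h_j)^{-1/2}$.*

*Proof.* Let $u_j=|p_j(-x)|$ and $K_j=u_0^2+\dots+u_j^2$. Expanding $P$ in $p_0,\dots,p_k$ and applying the Cauchy–Schwarz inequality gives the classical formula $\rho(x)=\|\mathbf b\|K_k^{-1/2}$.

Set $z=-x$ in (5), multiply on the right by the conjugate transpose of the row vector, and take real parts. Since $H_j$ is positive definite,
$$
xK_{j-1}\le h_ju_ju_{j-1},\qquad 1\le j\le k. \tag{10}
$$
Let $Y_j=(K_jK_{j-1})^{1/2}$, so that $Y_j\le K_j$. For $j\ge2$, the Cauchy–Schwarz inequality and (10) yield
$$
Y_j=(K_{j-1}+u_j^2)^{1/2}(K_{j-2}+u_{j-1}^2)^{1/2}\ge Y_{j-1}+u_ju_{j-1}\ge(1+x/h_j)Y_{j-1}.
$$
For $j=1$, (10) gives $Y_1\ge(1+x^2/h_1^2)^{1/2}\ge2^{-1/2}(1+x/h_1)$. Therefore $K_k\ge Y_k\ge2^{-1/2}\prod_j(1+x/h_j)$. ∎

### 3.2. Matrix square root

We begin with an estimate that needs control of only some of the subdiagonal entries and singular values.

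**Theorem 1.** *Let $M$ be positive definite, $2\le m\le k$, and $s\ge\sigma_{k-m+1}$. Suppose that at least $m$ of the numbers $h_1,\dots,h_k$ are at most $s$. Then*
$$
E_k\le\min\Big\{2^{3/4}\Big(\frac sm\Big)^{1/2}\|\mathbf b\|,\ \ 3\,\ell^{3/4}\Big(\frac sm\Big)^{3/2}\|\boldsymbol\xi_0^k\|\Big\},
$$
*where $\ell=\min\{m,\log(e+\Lambda)\}$ and $\Lambda=m\|\mathbf b\|/(s\|\boldsymbol\xi_0^k\|)$.*

*Proof.* Put $\nu(y)=N(sy/m)/N(0)$. By (6),
$$
E_k\le(s/m)^{3/2}N(0)\,\mathcal I,\qquad \mathcal I=\frac1\pi\int_0^\infty y^{1/2}\nu(y)\,\mathrm dy .
$$
Lemmas 4 and 5 give the first of the following bounds, and Lemma 2 with (8) gives the second:
$$
\nu(y)\le2^{1/4}\Lambda\,y^{-1}(1+y/m)^{-m/2},\qquad \nu(y)\le(1+y^2/m^2)^{-m/2}. \tag{11}
$$
Since $(1+y/m)^m$ increases with $m$,
$$
\mathcal I\le\frac{2^{1/4}\Lambda}\pi\int_0^\infty\frac{y^{-1/2}}{1+y/2}\,\mathrm dy=2^{3/4}\Lambda .
$$
This is the first assertion. It remains to show that $\mathcal I\le3\ell^{3/4}$. Note that $\ell\ge1$.

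*Case 1: $\ell>m/8$.* The second bound in (11) gives $\mathcal I\le c_mm^{3/4}$, where
$$
c_m=\frac1\pi\int_0^\infty u^{1/2}(1+u^2/m)^{-m/2}\,\mathrm du=\frac{m^{3/4}}{2\pi}\,\mathrm B\Big(\frac34,\frac{2m-3}4\Big).
$$
The sequence $c_m$ decreases, with $c_2=2^{1/4}$ and $c_4=1/2$. For $m\le3$ we get $\mathcal I\le2^{1/4}3^{3/4}<3$. For $m\ge4$ we get $\mathcal I\le\frac12(8\ell)^{3/4}<3\ell^{3/4}$.

*Case 2: $\ell\le m/8$.* Now $m\ge8$ and $\Lambda\le e^\ell$. Choose $y_0=m(e^{4\ell/m}-1)$. Then
$$
(1+y_0/m)^{-m/2}=e^{-2\ell},\qquad 4\ell\le y_0\le8(\sqrt e-1)\ell<5.2\,\ell .
$$
The first bound in (11) gives $\nu(y_0)\le e^{-\ell}$. By Lemma 3, $\nu(y)\le\exp(-\ell y^2/y_0^2)$ on $[0,y_0]$. Hence
$$
\frac1\pi\int_0^{y_0}y^{1/2}\nu(y)\,\mathrm dy\le\frac{\Gamma(3/4)}{2\pi}\Big(\frac{y_0}{\sqrt\ell}\Big)^{3/2}\le2.32\,\ell^{3/4}.
$$
On $[y_0,\infty)$, we use the first bound in (11) and $y^{-1/2}\le1/2$:
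$$
\frac1\pi\int_{y_0}^\infty y^{1/2}\nu(y)\,\mathrm dy\le\frac{2^{1/4}e^\ell}{2\pi}\cdot\frac{2m}{m-2}\,e^{4\ell/m}e^{-2\ell}\le\frac{2^{1/4}}{2\pi}\cdot\frac83\,e^{-1/2}<0.31 .
$$
The two contributions sum to less than $3\ell^{3/4}$. ∎

Removing the hypothesis on the subdiagonal entries gives the main result.

**Theorem 2.** *Let $M$ be positive definite and $k\ge2$. For every $s\ge\sigma_{\max}$,*
$$
E_k\le\min\Big\{2^{3/4}s^{1/2}k^{-1/2}\|\mathbf b\|,\ \ 3\,s^{3/2}\ell^{3/4}k^{-3/2}\|\boldsymbol\xi_0^k\|\Big\}, \tag{12}
$$
*where*
$$
\ell=\min\Big\{k,\ \log\Big(e+\frac{k\|\mathbf b\|}{s\|\boldsymbol\xi_0^k\|}\Big)\Big\}.
$$
*The estimate also holds for $s=\sigma_{\lceil k/6\rceil}$ if its right-hand side is multiplied by $12^3$.*

*Proof.* Since $h_j\le\sigma_{\max}$ for all $j$, the first statement is Theorem 1 with $m=k$.

For the second, let $j=\lceil k/6\rceil$ and $s=\sigma_j$. Call an index $i\le k$ *large* if $h_i>24s$. Let $i_1<\dots<i_p$ be the large indices in one residue class modulo $3$. Let $T$ be the compression of $M$ to the $2p$ vectors
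$$
\mathbf q_{i_1},\ \mathbf q_{i_1+1},\ \dots,\ \mathbf q_{i_p},\ \mathbf q_{i_p+1}.
$$
These indices $i_r$ differ by at least $3$, so the Hessenberg structure makes $T$ block upper triangular. Its $2\times2$ diagonal blocks $T_r$ satisfy $\|T_r\|\ge h_{i_r}>24s$. The diagonal blocks of $Z=T(T+4sI)^{-1}$ are $Z_r=T_r(T_r+4sI)^{-1}$, and
$$
\|Z_r\|\ge\frac{\|T_r\|}{\|T_r\|+4s}\ge\frac67 .
$$

On the other hand, for $\mathbf v=(T+4sI)\mathbf w\neq\mathbf 0$, (4) gives
$$
\frac{\|Z\mathbf v\|^2}{\|\mathbf v\|^2}\le\frac{\|T\mathbf w\|^2}{\|T\mathbf w\|^2+16s^2\|\mathbf w\|^2}.
$$
Thus $\|Z\|\le1$. Since $T$ is a compression of $M$, we have $\|T\mathbf w\|\le s\|\mathbf w\|$ on a subspace of codimension at most $j-1$. So at most $j-1$ singular values of $Z$ exceed $17^{-1/2}$. In the Frobenius norm,
$$
\frac{36}{49}\,p\le\|Z\|_F^2\le(j-1)+\frac{2p}{17},
$$
which implies $p\le\frac53(j-1)$.

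Summing over the three residue classes, at most $5(j-1)$ indices are large. Put $m=k-5(j-1)\ge(k+5)/6$. Then $m\ge2$ and $\sigma_{k-m+1}\le s$, so Theorem 1 applies with $24s$ in place of $s$. The result follows from $s/k\le24s/m\le12^2s/k$. ∎

**Remark 1.** Since $\ell\le k$, (12) is never weaker than (1) by more than an absolute constant. With the stated constants and $s=\sigma_{\max}$, it is strictly smaller once $k\ge20\ell$. For all $k\geq2$, Lemma 2 also gives
$$
E_k\le\frac{\|\boldsymbol\xi_0^k\|}\pi\int_0^\infty x^{1/2}\prod_{j=1}^k(1+x^2/\sigma_j^2)^{-1/2}\,\mathrm dx .
$$
This bound never exceeds (1), because the proof of (1) in [10] estimates the same integral with every $\sigma_j$ replaced by $\sigma_{\max}$.

**Remark 2.** For $A>0$ and $0\le q\le2$, the function $\varepsilon\mapsto\varepsilon L^q$, where $L=\log(e+A/\varepsilon)$, is nondecreasing. Indeed, the derivative of its logarithm with respect to $\log\varepsilon$ is $1-q(1-e^{1-L})/L$, and $1-e^{1-L}\le\min\{1,L-1\}\le L/2$. Hence any upper bound for $\|\boldsymbol\xi_0^k\|$ may be substituted in (12) and in $\ell$. For example,
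$$
E_k\le45\max\big\{\sigma_{\max}^{3/2}k^{-3/2}\|\boldsymbol\xi_0^k\|,\ \ 10^{-16}\sigma_{\max}^{1/2}k^{-1/2}\|\mathbf b\|\big\}.
$$

**Remark 3.** The Arnoldi error for $M^{-1/2}\mathbf b$ is $\frac1\pi\int_0^\infty x^{-1/2}\boldsymbol\xi(x)\,\mathrm dx$. Repeat the proof of Theorem 1 with the weight $y^{-1/2}$. Case 1 gives $Cm^{1/4}$. In Case 2 the first integral is at most $C(y_0/\sqrt\ell)^{1/2}$, and the second decreases because $y_0\ge1$. With $\ell$ as in (2), we obtain
$$
\|M^{-1/2}\mathbf b-\operatorname{Arn}_k(x^{-1/2};M,\mathbf b)\|\le C\sigma_{\max}^{1/2}\,\ell^{1/4}k^{-1/2}\|\boldsymbol\xi_0^k\|.
$$
The corresponding rate in [10, Remark 5] is $k^{-1/4}$.

### 3.3. Analysis for sectorial and Hermitian matrices

For $0\le\alpha<\pi/2$, let
$$
S_\alpha=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\alpha\},\qquad a=2-2\alpha/\pi\in(1,2].
$$
Here a bound of Beckermann [13] takes the place of Lemma 5. Let $\Omega\supset\mathcal F(M)$ be compact, convex, and not a single point. Let $g$ be the Green function of its complement with pole at infinity. Then
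$$
\rho(x)\le3\,e^{-kg(-x)}\|\mathbf b\|\qquad\text{if }-x\notin\Omega . \tag{13}
$$
This follows from $\rho(x)\le\|\mathbf b\|$ and two properties of the Faber polynomial $F_k$ of $\Omega$: $\|F_k(M)\|\le2$ [13], and $|F_k|\ge e^{kg}-1$ outside $\Omega$ [14].

**Lemma 6.** *For $\Omega=\{z\in S_\alpha:|z|\le1\}$ and $x>0$, we have $g(-x)\ge\frac{2a}\pi\log(1+x^{1/a})$.*

*Proof.* The function $u(\zeta)=g(-\zeta^a)$ is nonnegative and harmonic for $\operatorname{Re}\zeta>0$, and continuous up to the imaginary axis. Since $\Omega$ lies in the unit disk, $u(iy)\ge a\log|y|$. A nonnegative harmonic function dominates the Poisson integral of its boundary values. Hence, for $\zeta>0$,
$$
u(\zeta)\ge\frac{2a}\pi\int_1^\infty\frac{\zeta\log y}{\zeta^2+y^2}\,\mathrm dy=\frac{2a}\pi\int_0^\zeta\frac{\arctan v}v\,\mathrm dv\ge\frac{2a}\pi\log(1+\zeta),
$$
where we used $\arctan v\ge v/(1+v)$. ∎

**Theorem 3.** *Let $M$ be positive definite with $\mathcal F(M)\subset S_\alpha$, $0\le\alpha<\pi/2$, and let $k\ge2$. For every $s\ge\sigma_{\max}$,*
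$$
E_k\le C\min\Big\{\Big(\frac s{k^a}\Big)^{1/2}\|\mathbf b\|,\ \ \Big(\frac{s\,\ell^{a-1}}{k^a\cos\alpha}\Big)^{3/2}\|\boldsymbol\xi_0^k\|\Big\}, \tag{14}
$$
*where*
$$
\ell=\min\Big\{k,\ \log\Big(e+\frac{k^a\|\mathbf b\|}{s\|\boldsymbol\xi_0^k\|}\Big)\Big\}.
$$
*If $M$ is Hermitian with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, then (14) holds with $\alpha=0$, $a=2$, and $s=\lambda_{\lceil k/2\rceil}$. In particular,*
$$
E_k\le C\,\lambda_{\lceil k/2\rceil}^{3/2}\,\ell^{3/2}\,k^{-3}\,\|\boldsymbol\xi_0^k\|. \tag{15}
$$

*Proof.* By scaling, we may take $s=\|\mathbf b\|=1$. Since $\theta_j\in S_\alpha$, we have $|1+x/\theta_j|\ge1+x\cos\alpha/|\theta_j|$. Together with Lemmas 4 and 6 and (13), this gives
$$
N(x)\le3x^{-1}(1+x^{1/a})^{-2ak/\pi},\qquad|\phi(x)|\le(1+x\cos\alpha)^{-k}. \tag{16}
$$
For $0\le t\le1$, Bernoulli's inequality gives $|1+tx/\theta_j|\ge(1+x/|\theta_j|)^{t\cos\alpha}$. Therefore
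$$
|\phi(tx)|\le|\phi(x)|^{t\cos\alpha}. \tag{17}
$$

Let $y_0\ge0$ and $x_0=(y_0/k)^a$. Substitute $x=(y/k)^a$, split the power in (16) into two equal factors, and use $(1+y/k)^k\ge(1+y/2)^2$. This yields
$$
\begin{aligned}
\int_{x_0}^\infty x^{1/2}N(x)\,\mathrm dx&\le3a\,k^{-a/2}\Big(1+\frac{y_0}k\Big)^{-ak/\pi}\int_0^\infty y^{a/2-1}\Big(1+\frac y2\Big)^{-2a/\pi}\mathrm dy\\
&\le Ck^{-a/2}\Big(1+\frac{y_0}k\Big)^{-ak/\pi}.
\end{aligned} \tag{18}
$$
The last integral is bounded uniformly for $1\le a\le2$ because $2/\pi>1/2$. Taking $y_0=0$ proves the first bound in (14).

If $\ell=k$, the second bound follows from (8) and (16), since
$$
\int_0^\infty x^{1/2}(1+x\cos\alpha)^{-k}\,\mathrm dx\le(k\cos\alpha)^{-3/2}\int_0^\infty y^{1/2}(1+y/2)^{-2}\,\mathrm dy .
$$

If $\ell<k$, then $N(0)\ge k^ae^{-\ell}$. Choose $y_0=k(e^{2\pi\ell/(ak)}-1)$, so that $\pi\ell\le y_0\le C\ell$ and $(1+y_0/k)^{-ak/\pi}=e^{-2\ell}$. The right-hand side of (18) is then at most $Ck^{-3a/2}N(0)$. Also, by (16),
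$$
N(x_0)\le3k^ay_0^{-a}e^{-4\ell}\le e^{-2\ell}N(0).
$$
By (8), either $|\phi(x_0)|\le e^{-\ell}$ or $R(x_0)\ge e^{2\ell}$. In the first case we use (17). In the second we use $R(tx_0)\ge t^2R(x_0)$, which follows from (9). In both cases,
$$
N(tx_0)\le N(0)\big(e^{-t\ell\cos\alpha}+e^{-\ell}/t\big),\qquad0<t\le1 .
$$
Consequently,
$$
\int_0^{x_0}x^{1/2}N(x)\,\mathrm dx\le x_0^{3/2}N(0)\Big(\frac{\Gamma(3/2)}{(\ell\cos\alpha)^{3/2}}+2e^{-\ell}\Big)\le C\Big(\frac{\ell^{a-1}}{k^a\cos\alpha}\Big)^{3/2}N(0).
$$
This proves (14).

Now let $M$ be Hermitian and $j=\lceil k/2\rceil$, and scale so that $\lambda_j=1$. The preceding argument used the value of $k$ and the condition $\|M\|\le1$ only through (16). It therefore suffices to prove (16) with $k$ replaced by $m=k-j+1$, since $\max\{2,k/2\}\le m\le k$.

By interlacing, at least $m$ of the $\theta_i$ lie in $(0,1]$, which gives the bound on $\phi$. For the bound on $N$, we remove the large eigenvalues as in the standard analysis of conjugate gradients. Let $P_1$ be the Chebyshev polynomial of degree $m$ for $[0,1]$, normalized by $P_1(-x)=1$, and put
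$$
P(z)=P_1(z)\prod_{i<j}\frac{\lambda_i-z}{\lambda_i+x}.
$$
Then $\deg P=k$, $P(-x)=1$, and $|P|\le2e^{-mg(-x)}$ on the spectrum of $M$, where $g$ is the Green function for $[0,1]$. Lemmas 4 and 6 complete the proof. ∎

**Remark 4.** The Hermitian bound in [10, Theorem 4] is of order $\bar\lambda^{3/2}k^{-3/2}\|\boldsymbol\xi_0^k\|$, where $\bar\lambda=(\lambda_1+\sum_{i\le k}\lambda_i)/(k+1)$. Since $\bar\lambda\ge\lambda_{\lceil k/2\rceil}/2$, (15) improves it by a factor of at least $c(k/\ell)^{3/2}$.

For $s=\sigma_{\max}$, the orders $k^{-1/2}$ and $k^{-a/2}$ in the first terms of (12) and (14) are the classical orders of polynomial approximation to $z^{1/2}$ on a half-disk and on a circular sector. They can also be reached by the methods of [4], and we claim no novelty for them.

## 4. Lower bounds and discussion

For $\varepsilon>0$, let $\mathcal E_k(\varepsilon)$ be the supremum of $E_k$ over all dimensions, all positive-definite $M$, and all $\mathbf b$ such that
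$$
\|M\|\le1,\qquad\|\mathbf b\|=1,\qquad\|\boldsymbol\xi_0^k\|\le\varepsilon .
$$
Let $\mathcal E_k^\alpha(\varepsilon)$ be the same supremum under the additional condition $\mathcal F(M)\subset S_\alpha$. Other normalizations follow by scaling.

### 4.1. The general positive-definite case

**Theorem 4.** *Let $k\ge2$, $\varepsilon>0$, and $\ell=\min\{k,\log(e+k/\varepsilon)\}$. Then*
$$
c\,\Psi\le\mathcal E_k(\varepsilon)\le3\,\Psi,\qquad\Psi=\min\{k^{-1/2},\ \ell^{3/4}k^{-3/2}\varepsilon\}.
$$
*The lower bound already holds for real tridiagonal matrices of order $k+1$.*

*Proof.* The upper bound follows from Theorem 2 and Remark 2. For the lower bound we may assume $\varepsilon\le k$, because $\mathcal E_k$ is nondecreasing and $\Psi=k^{-1/2}$ for $\varepsilon\ge k$.

*The matrix.* Let $0<r<1$ and $m=\lfloor k/2\rfloor$. Set
$$
\gamma=\frac14\sqrt{\frac{1-r^2}k},\qquad h_1=\frac{\sqrt{1-r^2}}4,\qquad h_{2i}=\frac r4,\qquad h_{2i+1}=\frac14\quad(i\ge1).
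$$
The quantity $r^m/\gamma$ increases continuously from $0$ to $\infty$, so we can fix $r$ by $r^m/\gamma=\varepsilon$.

Let $J_j$ be the skew-symmetric tridiagonal matrix of order $j$ with subdiagonal $h_1,\dots,h_{j-1}$. Take $M=\gamma I+J_{k+1}$ and $\mathbf b=\mathbf e_1$. Then $M$ is positive definite, $\|M\|\le3/4$, $\mathbf q_j=\mathbf e_j$, and $H_k=\gamma I+J_k$.

*The determinants.* Let $D_j(x)=\det(xI+J_j)$, with $D_0=1$. For $2\le j\le k+1$, put $p=\lfloor j/2\rfloor$. Listing the odd indices first brings $J_j$ to the form
$$
\begin{pmatrix}0&-B^T\\B&0\end{pmatrix}.
$$
For $j=2p$, the block $B$ is upper bidiagonal, with diagonal $h_1,h_3,\dots,h_{2p-1}$ and superdiagonal $-h_2,\dots,-h_{2p-2}$. The $i$-th column of $B^{-1}$ has squared norm
$$
16\Big(\sum_{l=0}^{i-2}r^{2l}+\frac{r^{2i-2}}{1-r^2}\Big)=\frac{16}{1-r^2}.
$$
Thus $\|B^{-1}\|_F^2\le\gamma^{-2}$. For $j=2p+1$, one column is appended to this block, which does not decrease its singular values. In either case, if $s_1,\dots,s_p$ are the singular values of $B$, then for some $d_j>0$,
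$$
D_j(x)=d_jx^{j-2p}\,\Pi_j(x),\qquad1\le\Pi_j(x):=\prod_{i=1}^p\Big(1+\frac{x^2}{s_i^2}\Big)\le e^{x^2/\gamma^2}. \tag{19}
$$

*The FOM error.* Write $\boldsymbol\xi=\boldsymbol\xi_0^k$ and $\eta=h_1\cdots h_k$. By (7), $M\boldsymbol\xi=(-1)^k\eta\,\mathbf e_{k+1}/D_k(\gamma)$. By Cramer's rule, the last entry of $\boldsymbol\xi$ is $(-1)^k\eta/D_{k+1}(\gamma)$. Hence
$$
\gamma\|\boldsymbol\xi\|^2=\boldsymbol\xi^TM\boldsymbol\xi=\frac{\eta^2}{D_k(\gamma)D_{k+1}(\gamma)} .
$$
The recurrence $D_{j+1}=xD_j+h_j^2D_{j-1}$ gives, by induction,
$$
\frac{D_k(x)D_{k+1}(x)}{\eta^2}=x\sum_{j=0}^k\frac{D_j(x)^2}{(h_1\cdots h_j)^2}.
$$
Divide by $x$ and let $x\to0$. Since $D_{2p}(0)=(h_1h_3\cdots h_{2p-1})^2$ and $D_{2p+1}(0)=0$, we get
$$
\frac{d_kd_{k+1}}{\eta^2}=1+(1-r^2)\sum_{p=1}^mr^{-2p}=r^{-2m}.
$$
Therefore $\|\boldsymbol\xi\|^2=\varepsilon^2/(\Pi_k(\gamma)\Pi_{k+1}(\gamma))$, and (19) yields $\varepsilon/e\le\|\boldsymbol\xi\|\le\varepsilon$.

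*The error for the square root.* The function $\phi(x)=D_k(\gamma)/D_k(\gamma+x)$ is positive for $x\ge0$. By (19), it is at least $e^{-4}/2$ on $[0,\gamma]$. Moreover,
$$
\boldsymbol\xi^T(I+xM^{-1})^{-1}\boldsymbol\xi=\|\boldsymbol\xi\|^2-x\,\boldsymbol\xi^T(M+xI)^{-1}\boldsymbol\xi\ge\frac\gamma{\gamma+x}\|\boldsymbol\xi\|^2 .
$$
Take the inner product of (6) with $\boldsymbol\xi$. By (7) the integrand is nonnegative, so restricting the integral to $[0,\gamma]$ gives
$$
E_k\ge\frac{e^{-4}}{6\pi}\,\gamma^{3/2}\|\boldsymbol\xi\|\ge c\,\gamma^{3/2}\varepsilon . \tag{20}
$$

Finally, let $u=k(1-r^2)$, so that $\gamma=\sqrt u/(4k)$. We show that $u\ge\ell/2$. If $r^2\le1/2$, then $u\ge k/2\geq\ell/2$. Otherwise $r^{-m}\le e^{m(1-r^2)}\le e^{u/2}$, and
$$
1\le k/\varepsilon=\tfrac14\sqrt u\,r^{-m}\le\tfrac14e^u .
$$
This forces $u>1$ and $\ell\le\log(2e^u)\le2u$. In both cases $\gamma\ge c\sqrt\ell/k$, and (20) proves the theorem. ∎

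**Remark 5.** For $\varepsilon\le ke^{-k}$ we have $\ell=k$. The exponent $3/4$ in (1) therefore cannot be raised in any estimate of the form $C\sigma_{\max}^{3/2}k^{-q}\|\boldsymbol\xi_0^k\|$ valid for all positive-definite matrices. Theorem 4 also shows that (1) has the correct order only when the normalized FOM error is exponentially small in $k$.

### 4.2. The sectorial and Hermitian cases

We use the characterization of best approximation due to Rivlin and Shapiro [15], as Liesen and Tichý [16] do for normal matrices. Let $f$ be continuous on a compact set $\Omega\subset\mathbb C$. Let $P_*$ be a best uniform approximation of degree less than $k$, with error $d>0$. Then there are finitely many points $z_i\in\Omega$ with $|(f-P_*)(z_i)|=d$, and weights $w_i>0$ of sum one, such that
$$
\sum_iw_i\,(f-P_*)(z_i)\,\overline{P(z_i)}=0\qquad\text{whenever }\deg P<k .
$$
It follows that
$$
\operatorname{dist}(f(M)\mathbf b,\mathcal K_k)=d\qquad\text{for }M=\operatorname{diag}(z_i),\quad\mathbf b=(\sqrt{w_i})_i. \tag{21}
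$$

**Theorem 5.** *Let $0\le\alpha<\pi/2$, $a=2-2\alpha/\pi$, $k\ge2$, $\varepsilon>0$, and $\ell=\min\{k,\log(e+k^a/\varepsilon)\}$. Then*
$$
c\,\Psi_\alpha\le\mathcal E_k^\alpha(\varepsilon)\le\frac{C\,\Psi_\alpha}{(\cos\alpha)^{3/2}},\qquad\Psi_\alpha=\min\{k^{-a/2},\ (\ell^{a-1}k^{-a})^{3/2}\varepsilon\}.
$$
*The lower bound holds for a diagonal matrix, which is real if $\alpha=0$, and it applies to every approximation from $\mathcal K_k$.*

*Proof.* The upper bound follows from Theorem 3 and Remark 2. For the lower bound we may assume $\varepsilon\le k^a$, as in Theorem 4.

*The parameter.* Let $t(\zeta)=(1-\zeta)/(1+\zeta)$. The function $3t(\delta)^k\delta^{-a}$ is at least $k^a$ at $\delta=1/(2k)$, where $t(\delta)^k\ge1/4$, and it vanishes at $\delta=1$. Choose $\delta\in[1/(2k),1)$ with
$$
3\,t(\delta)^k\delta^{-a}=\varepsilon .
$$
We claim that $\ell\le7k\delta$. This is clear if $\delta\ge1/2$. Otherwise $1/t(\delta)\le e^{3\delta}$, so $k^a/\varepsilon\le(k\delta)^ae^{3k\delta}\le e^{5k\delta}$. Since $k\delta\ge1/2$, we get $\ell\le\log(2e^{5k\delta})\le7k\delta$.

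*The set.* Put $\mu=\delta^a$. Let $\Omega$ be the lens bounded by the two circular arcs from $\mu$ to $1$ that meet the segment $[\mu,1]$ at the angle $\alpha$. For $\alpha=0$, it is the segment itself. The set $\Omega$ is convex and lies in $S_\alpha$, in the unit disk, and in the half-plane $\operatorname{Re}z\ge\mu$. The function
$$
z(\zeta)=\frac{\mu-\zeta^a}{1-\zeta^a}
$$
maps $\operatorname{Re}\zeta>0$ conformally onto the exterior of $\Omega$ in the Riemann sphere. It sends $1$ to $\infty$ and $[\delta,1)$ onto $(-\infty,0]$, with $z(\delta)=0$. Hence $e^{-g(0)}=t(\delta)$. By Lemma 4 and (13), every diagonal $M$ with entries in $\Omega$ and every unit vector $\mathbf b$ satisfy
$$
\|\boldsymbol\xi_0^k\|\le3\,t(\delta)^k/\mu=\varepsilon .
$$
In view of (21), it remains to bound from below the error $d$ of best approximation to $z^{1/2}$ on $\Omega$.

*The approximation error.* For $\deg P<k$, consider
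$$
\big(z(\zeta)^{1/2}-P(z(\zeta))\big)\,\frac{t(\zeta)^{k-1}}{(\zeta+\delta)^2}.
$$
This function is analytic in the right half-plane slit along $[\delta,1]$, and is $O(|\zeta|^{-2})$ at infinity. It is bounded near $\zeta=1$, because $z(\zeta)$ has a simple pole there and $t(\zeta)$ a simple zero. Only the square root jumps across the slit. Deforming the imaginary axis onto the slit, and using $\int_{\mathbb R}(y^2+\delta^2)^{-1}\mathrm dy=\pi/\delta$, gives
$$
\frac\pi\delta\,d\ge2\int_\delta^1|z(\zeta)|^{1/2}\,\frac{t(\zeta)^{k-1}}{(\zeta+\delta)^2}\,\mathrm d\zeta .
$$
Restrict the integral to $(1-\delta)/(4k)\le\zeta-\delta\le(1-\delta)/(2k)$. This interval has length at least $t(\delta)/(4k)$, and on it
$$
|z(\zeta)|=\frac{\zeta^a-\delta^a}{1-\zeta^a}\ge\frac{\delta^{a-1}(\zeta-\delta)}{1-\zeta}\ge\frac{\delta^{a-1}}{4k},\qquad\zeta+\delta\le3\delta,
$$
$$
\Big(\frac{t(\zeta)}{t(\delta)}\Big)^{k-1}\ge\Big(1-\frac1{2k}\Big)^{2k}\ge\frac14 .
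$$
Combining these estimates with $\delta\ge\ell/(7k)$, we obtain
$$
d\ge\frac1{144\pi}\Big(\frac{\delta^{a-1}}k\Big)^{3/2}t(\delta)^k\delta^{-a}\ge c\,(\ell^{a-1}k^{-a})^{3/2}\varepsilon .
$$
By (21), this proves the lower bound. ∎

## 5. Concluding remarks

For positive-definite matrices and $k\ge2$, we have determined the worst-case Arnoldi error for $M^{1/2}\mathbf b$, up to absolute constants, in terms of $k$, $\|\mathbf b\|$, and bounds on $\|M\|$ and the FOM error. The factor $k^{-3/4}$ of [10] improves to $\ell^{3/4}k^{-3/2}$. In the Hermitian case, $k^{-3/2}$ improves to $\ell^{3/2}k^{-3}$, with $\ell$ as in Theorem 3. Both upper bounds can be made independent of a fixed fraction of the $k$ largest singular values.

The constants have not been optimized, and rounding errors are not covered. Two questions remain for sectorial matrices. One is to close the gap $(\cos\alpha)^{-3/2}$ in Theorem 5, which would describe the transition to Theorem 4 as $\alpha\to\pi/2$. The other is whether $\sigma_{\max}$ can be removed from Theorem 3 when $M$ is not Hermitian.
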